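\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{\textsc{The Statistical Price of Convex Comparisons\\ in Short Panels with Many Noisy Donors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
A treatment effect can be bounded by requiring every convex combination of
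donors to track the treated unit's counterfactual in proportion to its fit
before treatment. I determine how much of this information can be recovered
when the means of $N$ donors are estimated and may contain spillovers. The number of periods is
fixed and total absolute spillovers are bounded. Sampling errors are
sub-Gaussian and independent across units, with known covariance and with
Gaussian moments up to order $J\ge2$. For every $m\le N/2$, I characterize up to
constants the minimax excess length of a confidence interval over the fit
allowance of the best comparison with weights at most $1/m$. Suppose that a
comparison with $m=N/2$ fits exactly, spillovers are absent, and the treated
unit is measured without error. The effect is then point identified, but the
minimax estimation error is of order $\sigma\min\{J,\log N\}^{-3/2}$, where
$\sigma$ is the noise scale of one donor. Under a factor span restriction it is of
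order $\sigma N^{-1/4}$ for every $J$. The two restrictions have the same
identified set whenever the treated unit is in the relative interior of the
donors' convex hull.
\end{quote}

\section{Introduction}

Comparative case studies form a counterfactual by averaging untreated units.
The weights are usually required to be convex, so that the comparison does not
extrapolate, and the unit means are often survey estimates.
\citet{bohn}, for example, study the Legal Arizona Workers Act with state means
from the Current Population Survey. One might hope to improve such a study by
replacing the comparison states with many smaller areas. Each area is measured
less precisely, and some may receive displaced migrants. But a large pool offers
more ways to match the treated unit, and both errors and spillovers might
average out. This paper asks how far that hope is justified.

I work in the framework of \citet{wei}. Every convex weight must satisfy a
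validity bound proportional to its population fit before treatment, and the
unknown spillovers obey a gross budget. Wei derives the sharp identified set and
gives asymptotic inference for a fixed donor pool. In one of Wei's simulations, interior
weights shorten the identified set by 86 percent but the median confidence set by only
26 to 41 percent. That analysis leaves open how much of the population
information any procedure can recover.

The main result answers this question for short panels with errors that are
independent across units and have known covariance. Sampling error acts as an
additive floor on the validity bound. For comparisons that put weight at most
$1/m$ on each of $N\ge2m$ donors, the minimax floor has order
\begin{equation}\label{eq:intro}
\sigma_0+\frac Bm+
\frac{\sigma\,\ell^2}{\sqrt M\,\min\bigl\{M,\ \log\bigl(eN/m+N\sigma/(B\sqrt M)\bigr)\bigr\}},
\end{equation}
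where $\ell=\log(eN/m)$ and $M=\ell+\min\{J,\log N\}$. Here $\sigma_0$ and
$\sigma$ are the noise scales of the treated unit and of one donor, and $B$ is the
spillover budget. The errors are sub-Gaussian and their first $J$ moments are
known to be Gaussian. The bounds are nonasymptotic. One confidence interval attains
them for all $m$ at once, without rank or regularity conditions on the panel.

The first two terms of \eqref{eq:intro} are expected. The third shows that donor
noise barely averages out. If only the covariance is known, this term has order
$\sigma\sqrt\ell$ however large the pool is. With exactly Gaussian errors, it
falls no faster than $\sigma(\log N)^{-3/2}$. Both limits also apply to point
estimation when there are no spillovers and half of the donors are exact twins
of the treated unit. Spillovers too small to matter through the second term can
still enlarge the third.

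The cause is the restriction to convex comparisons. The factor span condition
that \citet{wei} offers as a sufficient condition for validity has the same identified set whenever the
treated unit is in the relative interior of the donor hull. Yet its minimax floor is of order
$\sigma_0+\sigma N^{1/4}/\sqrt m$ when $\sqrt N\le m\le N/2$ and
$B\le\sigma\sqrt{N/\log N}$, and knowledge of the covariance suffices. With
$m=N/2$ and $\sigma_0=B=0$, an error of $\varepsilon\sigma$ takes on the order of
$\varepsilon^{-4}$ donors under the span condition. It takes at least
$\exp(c\varepsilon^{-2/3})$ donors under convex validity. The span condition
restricts the donors to a hyperplane, which second moments can locate. Convex
validity restricts them only to one side of a hyperplane, and the edge of a
noisy cloud is much harder to find.

Sections~\ref{sec:setup} and~\ref{sec:id} describe the model and its
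population content. Section~\ref{sec:inf} states the results, and
Section~\ref{sec:imp} reads them as requirements on the donor pool. Proofs are
in the appendix.

\subsection{Related Literature}

The model, its finite representation, and the idea of an additive floor are due
to \citet{wei}, who builds on \citet{liu} and \citet{rr}. There the floor is a
sensitivity parameter. Here its size is derived. \citet{bai} and \citet{bm}
develop inference for linear systems with estimated coefficients. My concern is
the best precision that any such method can reach as noisy rows are added.

Convex weights are central to synthetic control \citep{adh,abadie}.
\citet{fp} study the bias that noise creates in estimated weights.
\citet{ferman} and \citet{ah} give conditions under which it vanishes as the
pre-treatment period grows, and \citet{bfr} reduce it by allowing extrapolation.
\citet{spruk} constructs honest intervals in short panels by splitting the
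periods. These papers analyze particular procedures. The lower bounds below
apply to all procedures.

The closest statistical result is that of \citet{cdrv}. They estimate the
smallest of $N$ scalar Gaussian means when at least $m\le N/2$ of the means attain it,
and find the rate $\log^2(N/m)/\log^{3/2}N$. The third term of
\eqref{eq:intro} reduces to their expression when $B=0$ and $J=\infty$, and I
follow them in using Chebyshev polynomials and Hahn--Banach duality. In the panel
problem no donor need resemble the treated unit, and the relevant direction is
unknown. The dependence on the budget and on the number of known moments, and
the separation between the two panel restrictions, are to my knowledge new.

Logarithmic rates also arise in testing positivity \citep{jn} and in recovering a
convex support from noisy data \citep{bky}. \citet{kania} determine, up to
logarithmic factors, how a two-sided $\ell_1$ tolerance affects Gaussian testing.
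The budget here acts as a one-sided tolerance, and the logarithmic factors
make up the whole rate. Moment matching lower bounds go back to \citet{lns} and
\citet{cl}, and \citet{wy} use Gauss quadrature for the same purpose. The
$N^{-1/4}$ rate is that of chi-squared detection and confidence balls
\citep{li,is}. The failure of adaptation for honest intervals is in the spirit
of \citet{low}.

\section{Setup and Notation}\label{sec:setup}

Unit $0$ is treated and units $1,\dots,N$ are donors, with $N\ge2$. For unit
$k$, let $x_k\in\R^d$ collect the changes in its population mean before
treatment, and let $y_k$ be its post-treatment change under the realized policy.
Write $z_k=(x_k,y_k)$ and call $\Pi=(z_0,\dots,z_N)$ the panel. The treatment
effect is $\tau$ and the spillover to donor $k$ is $s_k$. The changes that would
have occurred without the policy are therefore
\[
\theta=y_0-\tau\qquad\text{and}\qquad y_k-s_k,\quad k=1,\dots,N .
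\]

Fix an envelope constant $L>0$ and put $\lambda=L/d$. For $m=1,\dots,N$, define
\[
\W_m=\Bigl\{w\in[0,1/m]^N:\sum_kw_k=1\Bigr\},\qquad
a(w)=\lambda\Bigl\|x_0-\sum_kw_kx_k\Bigr\|_1,\qquad
a_m=\min_{w\in\W_m}a(w).
\]
Thus $\W_1$ is the full simplex, and $a_m$ is the best fit allowance among
comparisons spread over at least $m$ donors.

\medskip\noindent\textbf{Notation.} Sums over $k$ run over donors, and
$w^\top y=\sum_kw_ky_k$. The norm $\|\cdot\|$ is Euclidean, after vectorization
for matrices. I write $x_\pm=\max\{\pm x,0\}$, $\sinc x=(\sin x)/x$, and $|I|$ for
the length of an interval. The variable $Z$ is standard normal, $\varphi_v$ is
the $N(0,v)$ density, and $\varphi=\varphi_1$.

\section{Identification}\label{sec:id}

The pattern of interference is unrestricted apart from a bound on its total size.

\begin{assumption}[Gross spillover budget]\label{as:budget}
For a known $B\ge0$, $\sum_k|s_k|\le B$.
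\end{assumption}

I compare two restrictions on outcomes without the policy.

\begin{assumption}[Full-simplex validity]\label{as:fs}
For every $w\in\W_1$, $\ |\theta-w^\top(y-s)|\le a(w)$.
\end{assumption}

\begin{assumption}[Factor span]\label{as:sp}
For some $v\in[-\lambda,\lambda]^d$, $\ y_k-s_k-\theta=v^\top(x_k-x_0)$ for all $k\ge1$.
\end{assumption}

The first is Assumption 3.1 of \citet{wei}. The second holds in a factor model
when the post-treatment factor movement is a combination of earlier movements
with coefficients bounded by $\lambda$. It implies the first. Let
$\Theta_\FS(\Pi)$ be the set of values of $\tau$ for which some $s$ satisfies
Assumptions~\ref{as:budget} and~\ref{as:fs}. Define $\Theta_\SP(\Pi)$ in the same
way with Assumption~\ref{as:sp}.

\begin{lemma}[Population content]\label{lem:id}
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{as:fs} holds if and only if there are
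$v^\pm\in[-\lambda,\lambda]^d$ with
\[
(v^-)^\top(x_k-x_0)\le y_k-s_k-\theta\le(v^+)^\top(x_k-x_0)\qquad\text{for all }k\ge1.
\]
\item If $a(w)=0$ for some strictly positive $w\in\W_1$, then
$\Theta_\FS(\Pi)=\Theta_\SP(\Pi)$.
\item Every $\tau'\in\Theta_\FS(\Pi)$ satisfies, for all $m$ and $w\in\W_m$,
\begin{equation}\label{eq:pop}
|\tau'-(y_0-w^\top y)|\le a(w)+B/m .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

Part (i) is Lemma 3.1 of \citet{wei}. The condition in (ii) says that $x_0$ is in
the relative interior of the donor hull. By (iii), the identified set has length
at most $2a_m+2B/m$, and $\tau$ is point identified when $a_m=B=0$.

\section{Inference}\label{sec:inf}

\subsection{Sampling and the Precision Criterion}

\begin{assumption}[Sampling]\label{as:samp}
The researcher observes $\hat z_0=z_0+\sigma_0\Sigma^{1/2}\xi_0$ and
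$\hat z_k=z_k+\sigma\Sigma^{1/2}\xi_k$ for $k\ge1$. The scales $\sigma_0\ge0$ and
$\sigma>0$ and the positive definite matrix $\Sigma$ are known. The $\xi_k$ are
independent, with unknown and possibly different laws. For known $\gamma\ge1$ and
$J\in\{2,3,\dots,\infty\}$, each $\xi_k$ satisfies
$\E e^{t^\top\xi_k}\le4e^{\gamma\|t\|^2/2}$ for all $t$, and its mixed moments of
order at most $J$ are those of $N(0,I_{d+1})$.
\end{assumption}

With $J=2$, only the mean, the covariance, and a tail bound are known. With
$J=\infty$, the errors are Gaussian. The matrix $\Sigma$ allows serial
correlation within a unit.

A \emph{configuration} consists of $(\Pi,\tau,s)$ and the error laws. Let
$\mathcal P_\FS$ contain the configurations satisfying
Assumptions~\ref{as:budget}, \ref{as:fs}, and~\ref{as:samp}. Let
$\mathcal P_\SP\subset\mathcal P_\FS$ contain those that also satisfy
Assumption~\ref{as:sp}. Fix $\alpha\in(0,1/4]$. Throughout, $c$ and $C$ are
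positive constants that depend only on $(d,L,\Sigma,\gamma,\alpha)$, and $\asymp$
means equality up to such constants. They do not depend on $N$, $m$, $J$, $B$,
$\sigma$, $\sigma_0$, or the panel.

\begin{definition}[Minimax floor and minimax error]
Let $\mathcal M\in\{\FS,\SP\}$. An interval $I$ is \emph{honest} on
$\mathcal P_{\mathcal M}$ if $\PP(\tau\in I)\ge1-\alpha$ at every configuration in
that class. The \emph{minimax floor} $F_{\mathcal M}(m)$ is the infimum of the
numbers $f$ for which some honest interval satisfies
$\PP(|I|\le2a_m+f)\ge1-\alpha$ throughout $\mathcal P_{\mathcal M}$. For $B=0$, the
\emph{minimax error} $E_{\mathcal M}(m)$ is the infimum of the numbers $f$ for
which some estimator satisfies $\PP(|\hat\tau-\tau|\le f)\ge1-\alpha$ at every
configuration in $\mathcal P_{\mathcal M}$ with $a_m=0$.
\end{definition}

The rates use the quantities
\begin{equation}\label{eq:rate}
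\begin{gathered}
A=N/m,\qquad b=B/N,\qquad \ell=\log(eA),\qquad H=\min\{J,\log N\},\qquad M=\ell+H,\\
\Lambda=\min\Bigl\{M,\ \log\Bigl(eA+\frac{\sigma}{b\sqrt M}\Bigr)\Bigr\},\qquad
\psi=\frac{\ell^2}{\Lambda\sqrt M},
\end{gathered}
\end{equation}
with $\Lambda=M$ when $b=0$. Their dependence on $m$ is suppressed. Since
$\ell\le\Lambda\le M$, we have $\ell^2M^{-3/2}\le\psi\le\sqrt\ell$. Multiplying $b$
by a constant changes $\psi$ by at most a constant factor.

\subsection{A Confidence Interval for All Weights}

The interval is the projection of a confidence region for the panel. For a
hypothetical panel $\Pi'=(z'_0,\dots,z'_N)$, put
\[
\hat t_k=\Sigma^{-1/2}\hat z_k/\sigma,\qquad t'_k=\Sigma^{-1/2}z'_k/\sigma,\qquad
\xi'_k=\hat t_k-t'_k ,\qquad k\ge1.
\]
Let $g_v(x)=\E(x+\sqrt v\,Z)_+$. Let $\varsigma$ and $\kappa$ be the constants
of Lemma~\ref{lem:cover}.

\begin{procedure}[Projection interval]\label{proc}
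Let $\mathcal R$ contain the panels $\Pi'$ that satisfy
\begin{enumerate}[label=(R\arabic*)]
\item $\|\hat z_0-z'_0\|\le\kappa\sigma_0$;
\item $N^{-1}\sum_k\exp(\|\xi'_k\|^2/\kappa)\le\kappa$;
\item $\bigl|N^{-1}\sum_k\{g_\varsigma(u^\top\hat t_k-x)-g_{\varsigma+1}(u^\top t'_k-x)\}\bigr|
\le\kappa e^{-H/2}$ for all unit vectors $u$ and all $x\in\R$;
\item $\|N^{-1}\sum_k\xi'_k\xi_k'^\top-I_{d+1}\|\le\kappa N^{-1/2}$.
\end{enumerate}
Report $\hat I_{\mathcal M}$, the closed convex hull of
$\bigcup_{\Pi'\in\mathcal R}\Theta_{\mathcal M}(\Pi')$.\footnote{Its endpoints are
extrema over sections of an analytic set and are therefore universally measurable.}
\end{procedure}

Condition (R2) keeps the donors near their estimates. Condition (R3) pools across
donors. It requires the hypothetical cross-section, once noise is added, to
reproduce the observed cross-section in every direction.

\begin{theorem}[Coverage and precision]\label{thm:upper}
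At every configuration in $\mathcal P_\FS$, the following holds with probability at least
$1-\alpha$. The interval $\hat I_\FS$ contains $\Theta_\FS(\Pi)$, and for all
$\tau'\in\hat I_\FS$, all $m\le N$, and all $w\in\W_m$,
\begin{equation}\label{eq:oracle}
|\tau'-(y_0-w^\top y)|\le a(w)+C\bigl(\sigma_0+B/m+\sigma\psi\bigr).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Inequality \eqref{eq:oracle} is the sample counterpart of \eqref{eq:pop}. The
population allowance $a(w)$ enters with coefficient one, and the procedure is not
told which weights fit well.

\subsection{Minimax Rates under Full-Simplex Validity}

\begin{theorem}[Minimax floor]\label{thm:floor}
For $1\le m\le N/2$ and all $B$, $J$, $\sigma$, and $\sigma_0$,
\[
F_\FS(m)\asymp\sigma_0+B/m+\sigma\psi .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The lower bound $\sigma\psi$ is proved at panels with imperfect fit. The next
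theorem shows that, for $B=0$, the same rate applies at exact fit, where there is
no identification problem.

\begin{theorem}[Point identified effects]\label{thm:point}
Let $B=0$ and $1\le m\le N/2$.
\begin{enumerate}[label=(\roman*)]
\item $E_\FS(m)\asymp\sigma_0+\sigma\ell^2M^{-3/2}$. The lower bound holds even if
at least $m$ donors are known to satisfy $z_k=(x_0,\theta)$.
\item Let $I$ be honest on $\mathcal P_\FS$. Suppose that $\PP(|I|\le f)\ge1-\alpha$ at
every configuration in $\mathcal P_\SP$ with $a_m=0$ and with $x_0$ in the relative
interior of the donor hull. Then $f\ge c(\sigma_0+\sigma\ell^2M^{-3/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The lower bound in (i) carries over to any model that contains these panels with
exact twins. One example is synthetic parallel trends with convex weights \citep{liu}.

When few moments are known, a simple interval is already optimal. Let $\hat a(w)$
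be the sample analogue of $a(w)$. For a constant $\kappa'$, let $\hat I_{\mathrm{LP}}$
contain the values $\tau'$ such that
\[
|\tau'-(\hat y_0-w^\top\hat y)|\le\hat a(w)+B/m+\kappa'\bigl\{\sigma_0+\sigma\sqrt{\log(eN/m)}\bigr\}
\quad\text{for all }m\text{ and }w\in\W_m .
\]
Its endpoints are computed from $2N$ linear programs.

\begin{corollary}[A floor that depends on the weight]\label{cor:lp}
There is a constant $\kappa'$ with the following property. At every configuration in $\mathcal P_\FS$,
with probability at least $1-\alpha$, $\hat I_{\mathrm{LP}}$ contains $\Theta_\FS(\Pi)$ and
$|\hat I_{\mathrm{LP}}|\le2a_m+C(\sigma_0+B/m+\sigma\sqrt\ell)$ for all $m$. For
$m\le N/2$, this excess over $2a_m$ is at most $C(1+H/\ell)^{3/2}F_\FS(m)$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

In particular, $\hat I_{\mathrm{LP}}$ is rate optimal if $J=2$ or if $m\le\sqrt N/2$.

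\subsection{Minimax Rates under the Factor Span Restriction}

\begin{theorem}[Polynomial rates]\label{thm:span}
For all $m\le N$ and all $B$, $J$, $\sigma$, and $\sigma_0$, the interval $\hat I_\SP$ gives
\[
F_\SP(m)\le C\Bigl\{\sigma_0+\frac Bm+\frac{\sigma N^{1/4}}{\sqrt m}
+\sqrt{\frac{\sigma B}{m}}\,(\log N)^{1/4}\Bigr\}.
\]
If $\sqrt N\le m\le N/2$ and $B\le\sigma\sqrt{N/\log N}$, then
$F_\SP(m)\asymp\sigma_0+\sigma N^{1/4}/\sqrt m$. For such $m$ and $B=0$, $E_\SP(m)$
has the same order.
\end{theorem}

\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

A point estimator need not know which restriction holds. Since
$\hat I_\SP\subset\hat I_\FS$, one can report a point of $\hat I_\SP$ if it is
nonempty and a point of $\hat I_\FS$ otherwise. This attains both error rates.
By Theorem~\ref{thm:point}(ii), a confidence interval cannot adapt in this way,
even over panels at which the two identified sets coincide.

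\section{Implications for Large Donor Pools}\label{sec:imp}

Take $N\ge4$ even, $m=N/2$, and $\sigma_0=0$. This describes a precisely measured
treated aggregate that can be matched by a diffuse comparison. A researcher who
knew an exactly fitting weight would, absent spillovers, have error of order
$\sigma N^{-1/2}$. Table~\ref{tab} gives the minimax error when the weight is unknown.

\begin{table}[ht]
\centering
\caption{Order of the Minimax Error with Exact Fit and No Spillovers}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Knowledge of the sub-Gaussian errors & Full simplex & Factor span\\
\midrule
Mean and covariance & $\sigma$ & $\sigma N^{-1/4}$\\
$J$ Gaussian moments & $\sigma\min\{J,\log N\}^{-3/2}$ & $\sigma N^{-1/4}$\\
Gaussian law & $\sigma(\log N)^{-3/2}$ & $\sigma N^{-1/4}$\\
\bottomrule
\end{tabular}
\end{table}

Under full-simplex validity, donors beyond the first $e^J$ do not improve the
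rate. An error of $\varepsilon\sigma$ requires both $J$ and $\log N$ to be of order
at least $\varepsilon^{-2/3}$.

Interference and sampling error do not simply add. Let the errors be Gaussian and
let the budget per donor be $b=\sigma/(\log N)^2$. Its contribution to
\eqref{eq:pop} is of smaller order than the floor without interference, which is
$\sigma(\log N)^{-3/2}$. Nevertheless, Theorem~\ref{thm:floor} shows that the
floor rises to order $\sigma/(\sqrt{\log N}\log\log N)$. More generally, for
$0<b\le\sigma$, the floor is of the same order as the population term $B/m=2b$ if
and only if $\min\{J,\log N\}$ is of order at least $(\sigma/b)^2$.

These comparisons matter when the treated unit is measured more precisely than a
single donor, or when good fit requires concentrated weights. If $\sigma_0$ is
comparable to $\sigma$ and $m$ is proportional to $N$, the treated unit's own error
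is at least of the order of the donor term.

\section{Conclusion}

This paper characterizes the minimax precision of convex panel comparisons in
short panels with independent sampling errors and a gross spillover budget.
Full-simplex validity can point identify the effect and still yield only
logarithmic gains from additional donors, or no gain in rate if only the error
covariance is known. The factor span restriction yields polynomial gains. A
choice between the two should therefore not rest on their identified sets alone.

The results determine rates and not constants, so they give no numerical
conclusion for a particular application. I have not provided an efficient
algorithm for Procedure~\ref{proc}. Long panels and errors that are dependent
across units are not covered. Nor have I determined the sharp rate for every
positive budget when attention is restricted to panels with exact fit.

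\appendix
\section{Technical Proofs}

\subsection{Identification}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Write $a(w)=\max_v\sum_kw_kv^\top(x_k-x_0)$, with $v$ ranging over $[-\lambda,\lambda]^d$.
The minimax theorem gives
\[
\max_{w\in\W_1}\{w^\top(y-s)-\theta-a(w)\}=\min_v\max_k\{y_k-s_k-\theta-v^\top(x_k-x_0)\}.
\]
This identity and its counterpart with signs reversed prove (i). For (ii), the
numbers $(v^+-v^-)^\top(x_k-x_0)$ are nonnegative and have $w$-weighted sum zero.
They all vanish, so Assumption~\ref{as:sp} holds with $v=v^+$. Part (iii) follows
from $|w^\top s|\le B/m$.
\end{proof}

\subsection{Upper Bounds}\label{app:upper}

Write $t_k=\Sigma^{-1/2}z_k/\sigma$, so that $\hat t_k=t_k+\xi_k$.

\begin{lemma}[Coverage of the panel]\label{lem:cover}
There are constants $\varsigma$ and $\kappa\ge e$ such that
$\PP(\Pi\in\mathcal R)\ge1-\alpha/2$ under Assumption~\ref{as:samp}.
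\end{lemma}

\begin{proof}
The sub-Gaussian bound gives $\E|u^\top\xi_k|^i\le C_1^i\sqrt{i!}$ for all unit $u$
and $i\ge1$, with a constant $C_1\ge1$. It also gives
$\E\exp(\|\xi_k\|^2/\kappa)\le2$ for large $\kappa$. Since $\E\xi_k\xi_k^\top=I_{d+1}$,
the Markov and Chebyshev inequalities show that each of (R1), (R2), and (R4) fails at
$\Pi$ with probability at most $\alpha/8$ when $\kappa$ is large.

For (R3), consider the functions
$f_{u,x}(t,\xi)=(u^\top(t+\xi)-x)_+-(u^\top t-x)_+$. They have envelope $\|\xi\|$.
Each subgraph is a union of four intersections of three half-spaces, so the class
is VC-subgraph with index depending only on $d$. Symmetrization and the entropy
integral bound \citep[Lemma 2.3.6, Corollary 2.2.8, and Theorem 2.6.7]{vw} give
\[
\E\sup_{u,x}\Bigl|\frac1N\sum_k\{f_{u,x}(t_k,\xi_k)-\E f_{u,x}(t_k,\xi_k)\}\Bigr|
\le\frac C{\sqrt N}\,\E\Bigl(\frac1N\sum_k\|\xi_k\|^2\Bigr)^{1/2}\le\frac C{\sqrt N},
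\]
whatever the $t_k$ are. The second term of $f_{u,x}(t_k,\xi_k)$ is nonrandom, and
$g_\varsigma$ is an average of shifted positive parts. The same bound therefore
holds for the centered averages of $g_\varsigma(u^\top\hat t_k-x)$.

It remains to compare $\E g_\varsigma(r+u^\top\xi_k)$ with
$g_{\varsigma+1}(r)=\E g_\varsigma(r+Z)$. They are equal if $J=\infty$. Fourier
inversion gives
\begin{equation}\label{eq:herm}
\|\varphi^{(i)}\|_\infty\le(2\pi)^{-1/2}\E|Z|^i\le(2\pi)^{-1/2}\sqrt{i!}.
\end{equation}
Because $g_\varsigma''=\varphi_\varsigma$, it follows that
$\|g_\varsigma^{(J+1)}\|_\infty\le\varsigma^{-J/2}\sqrt{(J+1)!}$. A Taylor expansion
of order $J$ bounds the difference by $2C_1^{J+1}\varsigma^{-J/2}$, which is
$2C_1e^{-J}$ for $\varsigma=(eC_1)^2$. Both $N^{-1/2}$ and $e^{-J}$ are at most
$e^{-H/2}$. Hence (R3) also fails with probability at most $\alpha/8$ for large $\kappa$.
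\end{proof}

For $\Pi'\in\mathcal R$ and $w\in\W_m$, Jensen's inequality and (R2) give
$\exp\{(\sum_kw_k\|\xi'_k\|)^2/\kappa\}\le A\kappa$. Thus
\begin{equation}\label{eq:jensen}
\sum_kw_k\|\xi'_k\|\le C\sqrt\ell .
\end{equation}
The next lemma improves on this bound by using (R3).

\begin{lemma}[Transfer of a one-sided budget]\label{lem:scalar}
Let $r,r'\in\R^N$, $w\in\W_m$, and $\beta\ge0$. Put
$\Psi(x)=N^{-1}\sum_k\{(r_k-x)_+-(r'_k-x)_+\}$, and suppose that
\[
\frac1N\sum_k(r'_k)_+\le\beta,\qquad
\|\Psi*\varphi_{\varsigma+1}\|_\infty\le2\kappa e^{-H/2},\qquad
\sum_kw_k|r_k-r'_k|\le C\sqrt\ell .
\]
Then $w^\top r\le C(A\beta+\psi)$, where $\Lambda$ and $\psi$ are evaluated at $b/\sigma=\beta$.
\end{lemma}

\begin{proof}
If $\ell\ge H/8$, then $M\le9\ell$ and $\psi\ge\sqrt\ell/27$. The claim follows from
$w^\top r\le w^\top r'+C\sqrt\ell\le A\beta+C\sqrt\ell$. From now on assume
$\ell<H/8$, so that $A\le e^{H/8}$ and $M\le9H/8$. Set
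$W=\sqrt H/(9\sqrt{\varsigma+1})\asymp\sqrt M$.

\medskip\noindent\emph{Step 1: band-limited test functions.}
Let $q\in C^2(\R)$ have $q'(-\infty)=0$ and $q''\in L^1$, and let the Fourier transform
of $q''$ vanish outside $[-3W,3W]$. Integrating $q''$ twice gives
\[
\frac1N\sum_k\{q(r_k)-q(r'_k)\}=\int q''\Psi .
\]
Let $\chi$ be the trapezoid equal to one on $[-3W,3W]$ and zero outside $[-6W,6W]$.
Let $\Gamma$ have Fourier transform $\hat\Gamma(\omega)=\chi(\omega)e^{(\varsigma+1)\omega^2/2}$.
Then $q''=q''*\Gamma*\varphi_{\varsigma+1}$. By the Cauchy--Schwarz inequality and
Plancherel's identity,
\[
\|\Gamma\|_1\le C\bigl(\|\hat\Gamma\|_2\|\hat\Gamma'\|_2\bigr)^{1/2}
\le Ce^{19(\varsigma+1)W^2}\le Ce^{H/4}.
\]
Hence $|\int q''\Psi|\le\|q''*\Gamma\|_1\|\Psi*\varphi_{\varsigma+1}\|_\infty\le Ce^{-H/4}\|q''\|_1$.

Suppose further that, for all $x$ and some numbers $\delta,\eta,G$,
\begin{equation}\label{eq:q}
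\max\{0,x-\delta\}\le q(x)\le\eta+Gx_+,\qquad\|q''\|_1\le G\le Ce^{H/16}.
\end{equation}
Then $w^\top r\le\delta+AN^{-1}\sum_kq(r_k)\le\delta+A\eta+AG\beta+Ce^{-H/16}$.
Since $\psi\ge M^{-3/2}$, this yields
\begin{equation}\label{eq:master}
w^\top r\le\delta+A\eta+AG\beta+C\psi .
\end{equation}

\medskip\noindent\emph{Step 2: a smoothed positive part.}
For an integer $n\ge2$, put $h=16n/W$. Let $Y$ have density proportional to
$\sinc^{2n}$, and define
\[
q_1(x)=4\,\E\bigl(x-h/4-hY/8\bigr)_+ .
\]
Then $q_1''$ is four times a probability density whose Fourier transform vanishes
outside $[-W,W]$. Jensen's inequality gives $q_1(x)\ge4(x-h/4)_+$, so $q_1(x)\ge x$
for $x\ge h/3$. From $\sinc y\ge1-y^2/6$ we get $\int\sinc^{2n}\ge n^{-1/2}$. Therefore
$\E(Y-2)_+\le\sqrt n\int_2^\infty y^{1-2n}dy\le4^{1-n}$, and
\[
q_1(x)\le q_1(0)+4x_+\le2h4^{-n}+4x_+ .
\]

\medskip\noindent\emph{Step 3: the case $\lfloor\Lambda/400\rfloor<2\ell$.}
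Take $n=\lceil2\ell\rceil$ and $q=q_1$. Then \eqref{eq:q} holds with $\delta=h$,
$\eta=2h4^{-n}\le2h/A$, and $G=4$. Since $\Lambda\le1200\ell$, we have
$h\le C\ell/\sqrt M\le C\psi$. The claim follows from \eqref{eq:master}.

\medskip\noindent\emph{Step 4: the case $\lfloor\Lambda/400\rfloor\ge2\ell$.}
Take $n=\lfloor\Lambda/400\rfloor$, $\delta=h(\ell/n)^2$, and $q=q_1+q_2$, where
\[
q_2(x)=\frac\delta A\,K(x)^2\sinc^2(x/h),\qquad K(x)=\cos\bigl(W\sqrt{x(x-h)}\bigr).
\]
The function $K$ is the classical entire analogue of a Chebyshev polynomial and has
exponential type $W$. On the real line it is bounded by one outside $(0,h)$, and it equals
$\cosh(W\sqrt{x(h-x)})\le e^{8n}$ inside. So $q_2$ is nonnegative, integrable, and of
type at most $3W$. The Paley--Wiener theorem and Bernstein's inequality in $L^1$
\citep[Chapters 6 and 11]{boas} show that it meets the conditions at the start of Step 1, with
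\[
\|q_2''\|_1\le9W^2\|q_2\|_1\le9\pi W^2h\,\delta e^{16n}/A\le Ce^{16n}.
\]
The last step uses $W^2h\delta/A=256\ell^2/A\le C$. On $(0,h)$, the bound
$\sinh y\le ye^y$ gives $K(x)^2\le1+W^2hxe^{16n}$. Hence $q_2(x)\le\delta/A+Ce^{16n}x_+$
for all $x$.

For the lower bound in \eqref{eq:q}, let $x=\delta y^2\le h/2$ with $y\ge1$. Then
$W\sqrt{x(h-x)}\ge11\ell y$, so
\[
q_2(x)\ge\frac{\delta e^{22\ell y}}{5A}\ge\delta y^2=x.
\]
For $x\ge h/2$ we have $q_1(x)\ge x$. Thus \eqref{eq:q} holds with
$\eta=2h4^{-n}+\delta/A$ and $G=Ce^{16n}\le Ce^{\Lambda/25}\le Ce^{H/16}$.

Finally, $\delta=16\ell^2/(nW)\le C\psi$. Since $A\le e^{n/2}$, we have
$A\eta\le Ch/n^2+\delta\le C\delta$. The definition of $\Lambda$ and $eA\le e^\Lambda/2$
imply $\beta\le2e^{-\Lambda}/\sqrt M$. Therefore
$AG\beta\le Ce^{-\Lambda/2}/\sqrt M\le C\psi$, and \eqref{eq:master} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
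Work on the event $\Pi\in\mathcal R$, on which $\Theta_\FS(\Pi)\subset\hat I_\FS$. Take
$\Pi'\in\mathcal R$ and $\tau'\in\Theta_\FS(\Pi')$, with spillovers $s'$ and
$\theta'=y'_0-\tau'$. Let $v$ be the vector $v^+$ of Lemma~\ref{lem:id}(i) for this
panel. Put $\omega=\|\Sigma^{1/2}(-v,1)\|\asymp1$ and $u=\Sigma^{1/2}(-v,1)/\omega$. Define
\begin{equation}\label{eq:resid}
r'_k=\frac{y'_k-\theta'-v^\top(x'_k-x'_0)}{\sigma\omega},\qquad
r_k=\frac{y_k-\theta'-v^\top(x_k-x'_0)}{\sigma\omega}.
\end{equation}
These equal $u^\top t'_k$ and $u^\top t_k$ minus a common constant. The first
hypothesis of Lemma~\ref{lem:scalar} holds with $\beta=b/(\sigma\omega)$, because
$\sigma\omega r'_k\le s'_k$. The second follows from (R3), and the third from
\eqref{eq:jensen}, each applied to both panels. Hence
\[
w^\top y-\theta'\le v^\top\Bigl(\sum_kw_kx_k-x'_0\Bigr)+C(B/m+\sigma\psi).
\]
By (R1), $\|z'_0-z_0\|\le2\kappa\sigma_0$. It follows that
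$\tau'-(y_0-w^\top y)\le a(w)+C(\sigma_0+B/m+\sigma\psi)$. Using $v^-$ and changing the
signs in \eqref{eq:resid} gives the opposite inequality. Both pass to the closed convex hull.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
On the event $\Pi\in\mathcal R$, (R1) and \eqref{eq:jensen} bound the estimation errors of
$y_0-w^\top y$ and $a(w)$ by $C(\sigma_0+\sigma\sqrt\ell)$, for all $m$ and $w\in\W_m$. With
\eqref{eq:pop}, this gives coverage and the length bound. The last claim follows from
Theorem~\ref{thm:floor} and $\psi\ge\sqrt\ell\,(1+H/\ell)^{-3/2}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:span}]
Let $\Xi$ be the matrix with rows $\xi_1^\top,\dots,\xi_N^\top$. Let $P_X$ project $\R^N$
onto the span of the constant vector and the $d$ true pre-treatment cross-sections.
Since $\E\|P_X\Xi\|^2\le(d+1)^2$, with probability at least $1-\alpha$ we have both
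$\Pi\in\mathcal R$ and $\|P_X\Xi\|\le C$. On this event $\tau\in\hat I_\SP$.

Take $\Pi'\in\mathcal R$ and $\tau'\in\Theta_\SP(\Pi')$. Define $u$, $r$, and $r'$ as in
\eqref{eq:resid}, with $v$ the span coefficient for $\Pi'$. Then $r'=s'/(\sigma\omega)$.
Assumption~\ref{as:sp} at the true panel gives $r-r'=p+o$, where $p=P_Xp$ and
$o=(s-s')/(\sigma\omega)$. Let $\zeta=\Xi u$, so that $u^\top\xi'_k=\zeta_k+r_k-r'_k$.
Condition (R4) at both panels yields
\[
\|r-r'\|^2\le2\kappa\sqrt N+2|\zeta^\top p|+2|\zeta^\top o| .
\]
Now $|\zeta^\top p|\le C\|p\|\le C\|r-r'\|+CB/\sigma$. By (R2),
$|\zeta^\top o|\le\|\zeta\|_\infty\|o\|_1\le C(B/\sigma)\sqrt{\log N}$. Hence
$\|r-r'\|^2\le C\{\sqrt N+(B/\sigma)\sqrt{\log N}\}$. For $w\in\W_m$,
\[
|w^\top r|\le\frac{CB}{\sigma m}+\frac{\|r-r'\|}{\sqrt m}.
\]
The last lines of the proof of Theorem~\ref{thm:upper} now give the stated bound on
$F_\SP(m)$. If $m\ge\sqrt N$ and $B\le\sigma\sqrt{N/\log N}$, both terms involving $B$ are at
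most $\sigma N^{1/4}/\sqrt m$. For $E_\SP(m)$, report any point of $\hat I_\SP$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\subsubsection{Reduction and elementary bounds}

\begin{lemma}[Reduction to priors]\label{lem:reduce}
Let $\pi_0,\pi_1,\pi_2$ be priors on configurations. Suppose that the data laws induced
by $\pi_1$ and $\pi_2$ are within $0.02$ in total variation of the law induced by $\pi_0$.
For $j=1,2$, let $\pi_j$ give probability at least $0.98$ to a set
$\mathcal S_j\subset\mathcal P_{\mathcal M}$ on which $\tau=\tau_j$.
\begin{enumerate}[label=(\roman*)]
\item Let $I$ be honest on $\mathcal P_{\mathcal M}$. If $\PP(|I|\le f)\ge1-\alpha$ on a set
of $\pi_0$-probability at least $0.98$, then $f\ge|\tau_1-\tau_2|$.
\item If $\PP(|\hat\tau-\tau|\le f)\ge1-\alpha$ on $\mathcal S_1\cup\mathcal S_2$, then
$f\ge|\tau_1-\tau_2|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
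Under the data law of $\pi_0$, the events $\{\tau_1\notin I\}$, $\{\tau_2\notin I\}$, and
$\{|I|>f\}$ have total probability at most $3(\alpha+0.02)+0.04<1$. Some sample
avoids all three, which proves (i). For (ii), use the events $\{|\hat\tau-\tau_j|>f\}$.
\end{proof}

Call a donor with $z_k=(x_0,\theta)$ a \emph{twin}. Take Gaussian errors, $s=0$, and a panel
in which every donor is a twin. Shifting $y_0$ by $c\sigma_0$, or shifting $\theta$ and all
donor outcomes by $c\sigma/\sqrt N$, changes $\tau$ by the same amount. It changes the data law
by at most $0.02$ when $c$ is small. These configurations belong to every class in
Theorems~\ref{thm:floor}--\ref{thm:span}, so each quantity bounded there is at least
$c(\sigma_0+\sigma/\sqrt N)$.

Next let $e_1$ be the first coordinate vector of $\R^d$. Take $y_k=0$ for all donors,
$x_k=x_0$ for $k\le m$, and $x_k=x_0+Be_1/(\lambda m)$ for $k>m$. Then $a_m=0$. Both values
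$\theta=\pm B/m$ satisfy Assumptions~\ref{as:budget} and~\ref{as:sp}, with
$v=\mp\lambda e_1$, $s_k=\mp B/m$ for $k\le m$, and $s_k=0$ otherwise. Hence both floors
are at least $2B/m$.

Only the terms in $\sigma$ remain. For bounded $N$ they are at most $C\sigma$, so the
bound $c\sigma/\sqrt N$ covers them. I therefore assume that $N$ exceeds a large
absolute constant. Recall that $A\ge2$.

\subsubsection{Two laws with different edges}

Put $n=\lceil M\rceil$ and $R=c_1\sqrt n$, where the absolute constant $c_1\in(0,1)$ is fixed
in Lemma~\ref{lem:noise}. I use three classical inequalities of Bernstein and Chebyshev \citep{timan,rivlin}.
If $Q$ has degree at most $j$ and $|Q|\le1$ on $[-1,1]$, then
\begin{enumerate}[label=(P\arabic*)]
\item $|Q'(x)|\le j/\sqrt{1-x^2}$ for $|x|<1$;
\item $|Q(z)|\le(|z|+\sqrt{1+|z|^2})^j\le e^{j|z|}$ for complex $z$;
\item $|Q'(x)|\le T_j'(x)$ for $x\ge1$, where $T_j(x)=\cosh(j\operatorname{arccosh}x)$.
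\end{enumerate}

\begin{lemma}[Moment matching near an edge]\label{lem:match}
Let $\beta\ge0$ and evaluate $\psi$ at $b/\sigma=\beta$. There are $\delta\in[c\psi,R]$ and
probability measures $\nu_0,\nu_1$ on $[-R,R]$ with equal moments up to order $n$ such that
\[
\nu_0\{-\delta\}\ge A^{-1/4},\qquad\nu_0\{0\}\ge0.1,\qquad\nu_1\{0\}\ge0.95,\qquad
\int x_-\,d\nu_1(x)\le\beta .
\]
If $\beta=0$, then $\nu_0$ is supported on $[-\delta,R]$ and $\nu_1$ on $[0,R]$.
\end{lemma}

\begin{proof}
Let $\Lambda'=\min\{n,\log(eA+1/(\beta\sqrt n))\}$, so that $\ell\le\Lambda'\asymp\Lambda$. Put
$h=\Lambda'R/n\le R$ and $\delta=c_2h(\ell/\Lambda')^2$, with $c_2\in(0,1)$ small. Then
$\delta\le h$ and $\delta\asymp\psi$. If $\Lambda'=n$, let $\mathcal D=[0,R]$ and
$\varpi\equiv1$. Otherwise let $\mathcal D=[-R,R]$ and $\varpi(x)=1+x_-/\beta$. I claim that every
polynomial $P$ of degree at most $n$ with $|P|\le\varpi$ on $\mathcal D$ satisfies
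\begin{equation}\label{eq:poly}
|P(-\delta)-P(0)|\le0.1A^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 1: degree reduction.}
There is a polynomial $Q$ of degree $j\le C\Lambda'$ with $Q(0)=P(0)$ and $|P-Q|\le0.01$ on
$[-h,h]$. If $\Lambda'=n$, take $Q=P$. Otherwise $1/\beta\le\sqrt n\,e^{\Lambda'}$. Let
$P_1(x)=\{P(x)-P(0)\}/x$, let $S=\max_{[-R,R]}|P_1|$, and put $x_*=R/(8n)$. By (P1), $P_1$ varies
by at most $S/4$ on each of $[-x_*,0]$ and $[0,x_*]$. Hence
\[
S\le\tfrac43\max_{x_*\le|x|\le R}|P_1(x)|\le\tfrac43(2/x_*+1/\beta)\le C(n/R)e^{\Lambda'}.
\]
By (P2), on the circle $|z|=eh$ we have $|P(z)|\le1+ehSe^{e\Lambda'}\le e^{C\Lambda'}$.
Cauchy's estimates bound the Taylor remainder of order $j$ on $[-h,h]$ by
$e^{C\Lambda'}\sum_{i>j}e^{-i}$. This is at most $0.01$ for some $j\le C\Lambda'$.

\medskip\noindent\emph{Step 2: proof of the claim.}
We have $|Q|\le1.01$ on $[0,h]$. Integrating (P3) after rescaling, and using
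$\operatorname{arccosh}(1+2x)\le2\sqrt x$, gives
\[
|P(-\delta)-P(0)|\le0.01+1.01\{\cosh(2j\sqrt{\delta/h})-1\}
\le0.01+1.01\{\cosh(C\sqrt{c_2}\,\ell)-1\}.
\]
For small $c_2$, this is at most $0.1e^{(\ell-1)/4}=0.1A^{1/4}$ for every $\ell\ge1$.

\medskip\noindent\emph{Step 3: duality.}
Let $p=A^{-1/4}<0.85$. By \eqref{eq:poly}, the functional $P\mapsto p\{P(-\delta)-P(0)\}$ has norm
at most $0.1$ with respect to $\max_{\mathcal D}|P|/\varpi$. By the Hahn--Banach and Riesz
theorems, it is represented by a signed measure $D$ on $\mathcal D$ with
$\int\varpi\,d|D|\le0.1$. Taking $P=1$ shows that $D_+$ and $D_-$ have a common mass $\eta\le0.05$.
Writing $[x]$ for a unit mass at $x$, set
\[
\nu_0=p\,[-\delta]+(1-p-\eta)[0]+D_-,\qquad\nu_1=(1-\eta)[0]+D_+ .
\]
Then $\nu_0-\nu_1=p[-\delta]-p[0]-D$ annihilates polynomials of degree at most $n$. The other
properties follow from the construction.
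\end{proof}

Call a scalar law \emph{admissible} if it has a density, has standard normal moments up to
order $J$, and has moment generating function at most $2e^{t^2/2}$.

\begin{lemma}[Indistinguishability]\label{lem:noise}
If $c_1$ is small enough, then for $j=0,1$ one can draw $U\sim\nu_j$ jointly with one of finitely
many admissible laws, and then draw $\zeta$ from that law, so that the two distributions
of $U+\zeta$ are within $1/(200N)$ in total variation.
\end{lemma}

\begin{proof}
Since $n\ge H$, either $n\ge\log N$ or $n\ge J$. In the first case take $\zeta$ standard normal.
Hermite orthogonality gives $\|\varphi^{(i)}\|_1\le\sqrt{i!}$. Taylor's theorem and the matching
moments then bound the total variation distance by
\[
\frac{R^{n+1}}{\sqrt{(n+1)!}}\le(\sqrt e\,c_1)^{n+1}\le\frac{e^{-n}}{200}\le\frac1{200N}.
\]

In the second case the two distributions can be made equal. Let $\mu$ be the $n$-point Gauss
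quadrature of $N(0,1/2)$ \citep{szego}. It is supported on $[-2\sqrt n,2\sqrt n]$ and matches $2n-1$ moments.
It underestimates the integral of a function whose derivative of order $2n$ is nonnegative,
so its moment generating function is at most $e^{t^2/4}$. Thus the density
$\rho=\mu*\varphi_{1/2}$ is admissible.

Let $\epsilon=(\nu_0-\nu_1)*\rho$. Its moments of orders $0,\dots,n$ vanish. By \eqref{eq:herm},
$\|\rho^{(i)}\|_\infty\le2^{i/2}\sqrt{i!}$, so Taylor's theorem gives
$\|\epsilon\|_\infty\le2(\sqrt{2e}\,c_1)^{n+1}$. For small $c_1$, this is at most $\varphi(x)/10$ whenever
$|x|\le20\sqrt n$. For $|x|>20\sqrt n$,
\[
|\epsilon(x)|\le2e^{-(|x|-3\sqrt n)^2}\le2e^{-0.72x^2}\le\varphi(x)/10 .
\]
Hence $0\le\varphi+10\epsilon\le2\varphi$, and $\varphi+10\epsilon$ is an admissible density.

Both $\nu_j$ have mass at least $0.1$ at zero. To a mass $0.1$ there, assign the error density $\varphi$
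if $j=0$ and $\varphi+10\epsilon$ if $j=1$. Assign $\rho$ to all remaining mass. In both cases
$U+\zeta$ has density $0.1\varphi+\nu_0*\rho-0.1\rho$.
\end{proof}

\subsubsection{Panels built from the two laws}

Let $g_0=c_0(e_1,0)$ and $g_\pm=c_0(e_1,\pm\lambda)$ in $\R^{d+1}$. Choose $c_0>0$ so that
$g_0g_0^\top\preceq\Sigma$ and $g_+g_+^\top+g_-g_-^\top\preceq\Sigma$, and put $\bar\sigma=c_0\sigma$.
Given independent pairs $(U_k,\zeta_k)$ and $(U'_k,\zeta'_k)$ with admissible error laws, set
\[
z_k=\sigma(U_kg_++U'_kg_-),\qquad\Sigma^{1/2}\xi_k=\zeta_kg_++\zeta'_kg_-+G_k ,
\]
where $G_k$ is an independent centered Gaussian vector with covariance
$\Sigma-g_+g_+^\top-g_-g_-^\top$. Conditional on the drawn configuration, $\xi_k$ is the
image of $(\zeta_k,\zeta'_k)$ and a standard Gaussian vector under a matrix with
orthonormal rows. It therefore satisfies Assumption~\ref{as:samp}. The observation $\hat z_k$
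depends on the prior only through $(U_k+\zeta_k,U'_k+\zeta'_k)$. The same construction applies
with one direction in place of two. In each comparison below, the priors share $x_0$, have
$y_0=0$, and give the treated unit Gaussian errors.

A binomial count with $N$ trials and success probability at least $0.95A^{-1/4}$ has mean at least
$\max\{1.5m,\,0.95N^{3/4}\}$. By Chebyshev's inequality, for large $N$,
\begin{equation}\label{eq:count}
\text{such a count is at least $m+2$ with probability at least $0.99$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
The upper bound follows from Theorem~\ref{thm:upper}. For the remaining lower bound, apply
Lemmas~\ref{lem:match} and~\ref{lem:noise} with $\beta=b/(100\lambda\bar\sigma)$. Set
$z_k=\sigma U_kg_0$ and $x_0=-\bar\sigma Re_1$. All $y_k$ are zero, and
$a(w)=\lambda\bar\sigma\sum_kw_k(R+U_k)$.

Under $\pi_0$, let $U_k\sim\nu_0$, $\theta=0$, and $s=0$. This configuration is in $\mathcal P_\FS$. By
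\eqref{eq:count}, $a_m\le\lambda\bar\sigma(R-\delta)$ with probability at least $0.99$. Under $\pi_1$ and
$\pi_2$, let $U_k\sim\nu_1$ and
\[
\theta=\pm\lambda\bar\sigma R,\qquad s_k=\mp\lambda\bar\sigma(U_k)_- .
\]
Then $|\theta-(y_k-s_k)|=\lambda\bar\sigma\{R-(U_k)_-\}\le\lambda\bar\sigma(R+U_k)$, which gives
Assumption~\ref{as:fs}. Since $\E\sum_k|s_k|\le B/100$, the budget holds with probability at least
$0.99$. The data laws are within $1/200$ of each other. Lemma~\ref{lem:reduce}(i) gives
$2\lambda\bar\sigma(R-\delta)+F_\FS(m)\ge2\lambda\bar\sigma R$. Hence
$F_\FS(m)\ge2\lambda\bar\sigma\delta\ge c\sigma\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Here $\psi=\ell^2M^{-3/2}$. Any point of $\hat I_\FS$ attains the upper bound in (i). For the lower
bounds, use Lemmas~\ref{lem:match} and~\ref{lem:noise} with $\beta=0$, and set $x_0=-\bar\sigma\delta e_1$ and $s=0$.

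(i) Let $z_k=\sigma(U_kg_++U'_kg_-)$. Under $\pi_0=\pi_1$, draw $(U_k,U'_k)\sim\nu_0\otimes\nu_1$ and put
$\theta=-\lambda\bar\sigma\delta$, so that $(x_0,\theta)=-\sigma\delta g_+$. Under $\pi_2$, draw from
$\nu_1\otimes\nu_0$ and put $\theta=\lambda\bar\sigma\delta$, so that $(x_0,\theta)=-\sigma\delta g_-$.
In both cases $z_k-(x_0,\theta)$ is a nonnegative combination of $g_+$ and $g_-$. Thus
Assumption~\ref{as:fs} holds, by Lemma~\ref{lem:id}(i) with $v^\pm=\pm\lambda e_1$. Each donor is a twin with
probability at least $0.95A^{-1/4}$, so \eqref{eq:count} supplies $m$ twins. The data laws are within
$1/100$, and the effects differ by $2\lambda\bar\sigma\delta$. Lemma~\ref{lem:reduce}(ii) applies.

(ii) Let $z_k=\sigma U_kg_0$. Under $\pi_1$ and $\pi_2$, draw $U_k\sim\nu_1$ and put
$\theta=\pm\lambda\bar\sigma\delta$. Assumption~\ref{as:fs} holds because $U_k\ge0$. Under $\pi_0$, draw
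$U_k\sim\nu_0$ and put $\theta=0$. Assumption~\ref{as:sp} holds with $v=0$. By \eqref{eq:count}, there are $m+2$ twins with
probability at least $0.99$. When there are, move two of them by $\pm\varepsilon e_1$. Then $a_m=0$ still holds,
and $x_0$ is in the relative interior of the donor hull. The finitely many error laws have
densities, so for small $\varepsilon$ the move changes the data law by at most $0.01$.
Lemma~\ref{lem:reduce}(i) gives $f\ge2\lambda\bar\sigma\delta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:span}]
Use Gaussian errors and $s=0$. Put $p=3/(2A)\le3/4$ and $\varepsilon=c_3N^{1/4}/\sqrt m\le c_3<1$. Let $U_k$
equal $-\varepsilon(1-p)$ with probability $p$ and $\varepsilon p$ otherwise. The two priors $\pi_0=\pi_1$ and $\pi_2$ set
\[
z_k=\sigma U_kg_\pm,\qquad(x_0,\theta)=-\sigma\varepsilon(1-p)g_\pm .
\]
They share $x_0$, and Assumption~\ref{as:sp} holds with $v=\pm\lambda e_1$. The number of twins has mean
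$3m/2$, so it is below $m$ with probability at most $6/m\le6/\sqrt N\le0.01$.

Let $U'$ be an independent copy of $U$. Since $\E U=0$ and $|U|\le1$, the chi-squared divergence of
$U+Z$ from $Z$ is
\[
\E e^{UU'}-1\le(\E U^2)^2\le p^2\varepsilon^4=\frac{9c_3^4}{4N}.
\]
For small $c_3$, each data law is therefore within $0.01$ of the law in which all donors have $z_k=0$.
The effects differ by $2\lambda\bar\sigma\varepsilon(1-p)\ge c\sigma N^{1/4}/\sqrt m$. The two parts of
Lemma~\ref{lem:reduce} give the bounds for $F_\SP(m)$ and $E_\SP(m)$.
\end{proof}

\end{document}
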